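\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{pro}[teo]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[teo]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cdom}{\overline{\operatorname{dom}}\,}
\newcommand{\cconv}{\overline{\operatorname{conv}}\,}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\weak}{\rightharpoonup}
\newcommand{\scal}[2]{\left\langle #1\mid #2\right\rangle}

\title[A Short Proof for Four Operator Splitting]{A Short Convergence Proof
for Four Operator Splitting with Line Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
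\subjclass[2020]{47H05, 65K15, 90C25.}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Brice\~no-Arias and Rold\'an on the
weak convergence of the forward-backward-half-forward algorithm with line
search for sums of four monotone operators. The line search is analyzed
through one elementary Hilbert space inequality, applied once to the trial
displacements and once to their quotients by the step-size. This shows that
the search stops and that the residual at the accepted points tends to zero,
even when the step-sizes vanish. The proof needs no identification of limits
of resolvents, no compactness lemma for unions of segments, and no second
graph-closure argument along rejected points.

\bigskip
\noindent\textbf{Keywords.} {\it Fej\'er Monotonicity, Line Search, Monotone
Inclusions, Resolvents, Splitting Algorithms.}
\end{abstract}

\maketitle

\section{Introduction}

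The goal of this paper is to simplify the convergence analysis of a method
for finding, in a closed convex set $X$, a zero of $A+B_1+B_2+B_3$. Here $A$
is maximally monotone, $B_1$ is cocoercive, $B_2$ is monotone and
Lipschitzian, and $B_3$ is monotone and merely continuous, so that the
step-sizes are found by backtracking. The case $B_1=B_2=0$ is due to Tseng
\cite{Tseng}, the case $B_2=0$ to Brice\~no-Arias and Davis \cite{BD}, and
the general result to Brice\~no-Arias and Rold\'an \cite[Theorem~3.4]{BR}.

The proof in \cite{BR} has three parts. First, the line search is shown to
stop through a study of the quotient $\|z-J_{\gamma A}(z-\gamma y)\|/\gamma$
\cite[Lemma~3.2]{BR}. Its limit as $\gamma\downarrow0$ is identified as a
minimal norm, cases are distinguished according to whether it is finite, and
the theorem $J_{\gamma A}z\to P_{\cdom A}z$ \cite[Theorem~23.48]{BC} is
invoked. Second, a Fej\'er estimate is imported from
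\cite[Proposition~2.1]{BD}. Third, weak cluster points are shown to be
solutions by two separate arguments. One runs along accepted points. The
other, for vanishing step-sizes, runs along rejected points and uses a
compactness lemma of Salzo \cite[Lemma~3.2]{Salzo}.

Recent analyses of related methods keep much of this apparatus. Mu\~noz
Garc\'ia and Rold\'an \cite{MR} use \cite[Lemma~3.2]{BR}, the limit theorem
for resolvents, Salzo's lemma, and both cluster point arguments. Atenas,
Brice\~no-Arias, Guerrero, and Rold\'an \cite[Proposition~3.3]{ABGR} give a
shorter termination proof, in two cases, for a primal-dual line search. They
take the limit of the resolvents and the monotonicity of the quotient as
separate external inputs \cite[Lemma~2.1]{ABGR}.

We keep the three-part plan, which goes back to \cite{Tseng}, and observe that
an inequality of Crandall and Pazy \cite{CP}, whose proof takes one line,
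supplies what is needed about the trial points. It shows that they converge
as $\gamma\downarrow0$, and their limit never has to be computed. It also
compares the accepted displacement with the last rejected one from both
sides, and this removes the second cluster point argument. The Fej\'er
estimate is proved in place. We quote only five textbook facts, all of which
are also used in \cite{BR}. The individual tools are known, and their sources
are given in Remarks~\ref{r:lemma} and~\ref{r:theorem}. Our contribution is
the shorter route to the theorem.

Section~\ref{s:prelim} lists the notation and the quoted facts, and
Section~\ref{s:main} contains the complete proof. Section~\ref{s:example}
shows that, in one configuration allowed in \cite{BR}, the existence of the
first step-size must be read as an assumption.

\section{Preliminaries}\label{s:prelim}

Let $\HH$ be a real Hilbert space with scalar product $\scal{\cdot}{\cdot}$
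and norm $\|\cdot\|$. We write $\to$ for strong convergence, $\weak$ for weak
convergence, and $P_X$ for the projection onto a nonempty closed convex set
$X$. Given $\beta>0$, a map $T\colon\HH\to\HH$ is $\beta$-cocoercive if
$\scal{x-y}{Tx-Ty}\ge\beta\|Tx-Ty\|^2$ for all $x$ and $y$. Such a map is
monotone and $\beta^{-1}$-Lipschitzian. For $M\colon\HH\to2^{\HH}$, we write
$\dom M$ for its domain, $\cdom M$ for the closure of the domain, $\zer M$
for its set of zeros, and $J_M=(\mathrm{Id}+M)^{-1}$ for its resolvent. We
call $M$ locally bounded at $x$ if it maps some ball centered at $x$ to a
bounded set.

A maximally monotone operator $M$ has the following properties.
\begin{enumerate}[label=(F\arabic*)]
\item\label{f:minty} For every $t>0$, $J_{tM}$ is single valued, everywhere
defined, and nonexpansive \cite[Proposition~23.8]{BC}.
\item\label{f:closed} If $u_n\in Mx_n$, $x_n\weak x$, and $u_n\to u$, then
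$u\in Mx$ \cite[Proposition~20.38]{BC}.
\item\label{f:sum} If $T\colon\HH\to\HH$ is monotone and Lipschitzian, then
$M+T$ is maximally monotone \cite[Corollaries~20.28 and~25.5(i)]{BC}.
\item\label{f:bounded} $M$ is locally bounded at every point of $\inte\dom M$
\cite[Theorem~21.18]{BC}.
\end{enumerate}
The last fact is Opial's lemma \cite[Lemma~2.47]{BC}.
\begin{enumerate}[label=(F\arabic*),start=5]
\item\label{f:opial} Let $\varnothing\ne Z\subset\HH$. If
$(\|z_n-z^*\|)_{n\in\N}$ converges for every $z^*\in Z$ and all weak
sequential cluster points of $(z_n)_{n\in\N}$ lie in $Z$, then
$(z_n)_{n\in\N}$ converges weakly to a point of $Z$.
\end{enumerate}

\section{Main Results}\label{s:main}

The setting is that of \cite[Problem~3.1]{BR}.

\begin{pro}\label{p:main}
Let $A$ and $B_3$ be maximally monotone operators on $\HH$ whose sum is
maximally monotone. Let $B_1\colon\HH\to\HH$ be $\beta$-cocoercive and let
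$B_2\colon\HH\to\HH$ be monotone and $L$-Lipschitzian, where $\beta,L>0$. Let
$X\subset\HH$ be closed and convex, and suppose that $B_3$ is single valued
and continuous on $\dom A\cup X\subset\dom B_3$. With $B=B_1+B_2+B_3$, the
task is to find a point of
\[
Z=X\cap\zer(A+B),
\]
which is assumed to be nonempty.
\end{pro}

We begin with the dependence of a trial point on the step-size.

\begin{lem}\label{l:path}
Let $A$ be maximally monotone, let $z,y\in\HH$, and set
\[
(\forall t>0)\qquad x(t)=J_{tA}(z-ty)\quad\text{and}\quad
v(t)=\frac{z-x(t)}{t}.
\]
\begin{enumerate}[label=\rm(\arabic*)]
\item\label{l:mono} $t\mapsto\|z-x(t)\|$ is nondecreasing and
$t\mapsto\|v(t)\|$ is nonincreasing.
\item\label{l:conv} $x(t)$ converges strongly as $t\downarrow0$.
\item\label{l:dom} $v$ is bounded if and only if $z\in\dom A$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $0<s<t$ and $a,b\in\HH$. Since $ta-sb=(t-s)a+s(a-b)$, we have
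\begin{equation}\label{e:cp}
\scal{a-b}{ta-sb}\le0\quad\Rightarrow\quad\scal{a-b}{a}\le0
\quad\Leftrightarrow\quad\|a-b\|^2\le\|b\|^2-\|a\|^2.
\end{equation}
Now $v(t)-y\in Ax(t)$ and $x(t)=z-tv(t)$, so the monotonicity of $A$ gives
$\scal{v(t)-v(s)}{tv(t)-sv(s)}\le0$. Thus \eqref{e:cp} applies both to
$(a,b)=(sv(s),tv(t))$ and to $(a,b)=(v(t),v(s))$, and it yields
\begin{align}
\|x(t)-x(s)\|^2&\le\|z-x(t)\|^2-\|z-x(s)\|^2,\label{e:x}\\
\|v(t)-v(s)\|^2&\le\|v(s)\|^2-\|v(t)\|^2.\label{e:v}
\end{align}

\ref{l:mono}: The left-hand sides are nonnegative.

\ref{l:conv}: By \ref{l:mono}, $\|z-x(t)\|^2$ has a finite limit as
$t\downarrow0$, so \eqref{e:x} gives the Cauchy criterion.

\ref{l:dom}: If $v$ is bounded, \eqref{e:v} shows in the same way that $v(t)$
has a strong limit $\bar v$ as $t\downarrow0$. Then $x(t)\to z$, and
$\bar v-y\in Az$ by \ref{f:closed}. Conversely, if $w\in Az$, then
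$z=J_{tA}(z+tw)$, and \ref{f:minty} gives $\|v(t)\|\le\|w+y\|$.
\end{proof}

\begin{remark}\label{r:lemma}
The device \eqref{e:cp} comes from Crandall and Pazy \cite{CP}, and the
conclusions of Lemma~\ref{l:path} are classical properties of resolvents and
Yosida approximations (see \cite[Chapter~II]{Brezis}). For
subdifferentials, the two-sided comparison in \ref{l:mono} appears in the
line search analyses \cite[Lemma~2.4]{BN} and \cite[Lemma~3.5]{Salzo}, and
Step~3 below borrows this idea. Only its second half is used in \cite{BD,BR}.
\end{remark}

The following result is \cite[Theorem~3.4]{BR}, with the existence of the
step-sizes made explicit.

\begin{teo}\label{t:main}
Consider Problem~\ref{p:main} under any one of the conditions
\begin{enumerate}[label=\rm(\arabic*)]
\item\label{h:1} $X\subset\dom A$;
\item\label{h:2} $\cdom A\subset\dom B_3$, and $B_3$ is locally bounded at
every point of $\dom B_3$;
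\item\label{h:3} $\cdom A\subset\inte\dom B_3$.
\end{enumerate}
Fix $\varepsilon,\sigma\in\left]0,1\right[$, put
$\rho=\min\{2\beta\varepsilon,\sqrt{1-\varepsilon}/L\}$ and
$\Gamma=\{\rho\sigma,\rho\sigma^2,\dots\}$, and fix
$\theta\in\left]0,\sqrt{1-\varepsilon}-L\rho\sigma\right[$. Call
$\gamma\in\Gamma$ \emph{accepted} at $z\in\dom B_3$ if\,\footnote{Outside
$\dom A\cup X$, the set $B_3z$ need not be a singleton. There, $B_3z$ denotes
an arbitrary but fixed element of it. Among the iterates, this concerns only
$z_0$.}
\begin{equation}\label{e:test}
\gamma\|B_3z-B_3x\|\le\theta\|z-x\|,\quad\text{where}\quad
x=J_{\gamma A}(z-\gamma Bz),
\end{equation}
and \emph{rejected} otherwise. Starting from $z_0\in\dom B_3$, iterate
\begin{equation}\label{e:alg}
(\forall n\in\N)\quad
\left\lfloor
\begin{array}{l}
\gamma_n=\max\{\gamma\in\Gamma\mid\gamma\text{ is accepted at }z_n\}\\
x_n=J_{\gamma_nA}(z_n-\gamma_nBz_n)\\
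q_n=x_n+\gamma_n(B_2+B_3)z_n-\gamma_n(B_2+B_3)x_n\\
z_{n+1}=P_Xq_n.
\end{array}
\right.
\end{equation}
\begin{enumerate}[label=\rm(\alph*)]
\item\label{t:a} An accepted step-size exists at every point of $\dom A$ and,
under \ref{h:2} or \ref{h:3}, at every point of $\dom B_3$. In particular, one
exists at every point of $X$, so that \eqref{e:alg} is well defined as soon as
$\gamma_0$ exists.
\item\label{t:b} Let $(z_n)_{n\in\N}$ be generated by \eqref{e:alg}, and
suppose that
\begin{enumerate}[label=\rm(\roman*),ref=(\roman*)]
\item\label{h:i} $\liminf_{n\to\infty}\gamma_n>0$, or
\item\label{h:ii} $B_3$ is uniformly continuous on every weakly compact subset
of $\cconv(\dom A\cup X)$.
\end{enumerate}
Then $(z_n)_{n\in\N}$ converges weakly to a point of $Z$.
\end{enumerate}
\end{teo}

\begin{proof}
\emph{Step 1: the line search stops.} Let $z$ be a point as in \ref{t:a}, use
the notation of Lemma~\ref{l:path} with $y=Bz$, and suppose that every
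step-size is rejected at $z$:
\begin{equation}\label{e:rej}
(\forall t\in\Gamma)\qquad\theta\|v(t)\|<\|B_3z-B_3x(t)\|.
\end{equation}
Under \ref{h:2}, or under \ref{h:3} by \ref{f:bounded}, $B_3$ is locally
bounded at $\lim_{t\downarrow0}x(t)\in\cdom A$. Then \eqref{e:rej} and the
monotonicity of $\|v\|$ show that $v$ is bounded. By
Lemma~\ref{l:path}\ref{l:dom}, it follows that in all cases $z\in\dom A$ and
$x(t)=z-tv(t)\to z$ as $t\downarrow0$. The continuity of $B_3$ on $\dom A$ now
makes the right-hand side of \eqref{e:rej} tend to $0$. Since $\|v\|$ is
nonincreasing, $v\equiv0$. Hence $x(t)=z$, and \eqref{e:rej} reads $0<0$. This
proves \ref{t:a}.

\smallskip
\emph{Step 2: Fej\'er monotonicity.} Set $d_n=\|z_n-x_n\|$ and
$\kappa=L\rho\sigma+\theta<\sqrt{1-\varepsilon}$. By \eqref{e:test} and
\eqref{e:alg},
\begin{equation}\label{e:incl}
\|q_n-x_n\|\le\kappa d_n\quad\text{and}\quad
\frac{z_n-q_n}{\gamma_n}-B_1z_n\in(A+B_2+B_3)x_n.
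\end{equation}
Let $z^*\in Z$ and $e_n=B_1z_n-B_1z^*$. Since $-B_1z^*\in(A+B_2+B_3)z^*$,
monotonicity, cocoercivity, and $\gamma_n\le2\beta\varepsilon$ give
\[
\scal{z_n-q_n}{x_n-z^*}\ge\gamma_n\scal{e_n}{x_n-z^*}
\ge\gamma_n\big(\beta\|e_n\|^2-\|e_n\|d_n\big)
\ge-\frac{\gamma_n}{4\beta}d_n^2\ge-\frac{\varepsilon}{2}d_n^2.
\]
As $P_X$ is nonexpansive and fixes $z^*$, we obtain
\begin{align*}
\|z_{n+1}-z^*\|^2\le\|q_n-z^*\|^2
&=\|z_n-z^*\|^2-d_n^2+\|q_n-x_n\|^2-2\scal{z_n-q_n}{x_n-z^*}\\
&\le\|z_n-z^*\|^2-(1-\varepsilon-\kappa^2)d_n^2.
\end{align*}
Therefore $(\|z_n-z^*\|)_{n\in\N}$ converges and $d_n\to0$.

\smallskip
\emph{Step 3: $d_n/\gamma_n\to0$.} This is clear under \ref{h:i}, and also
along the indices for which $\gamma_n=\rho\sigma$. So assume \ref{h:ii} and
consider the indices $n\ge1$ for which $\gamma_n<\rho\sigma$. For these,
$\gamma_n/\sigma\in\Gamma$ is rejected at $z_n$. Let $y_n$ be the
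corresponding trial point in \eqref{e:test}. Lemma~\ref{l:path}\ref{l:mono}
and the rejection give
\begin{equation}\label{e:key}
\|z_n-y_n\|\le\frac{d_n}{\sigma}\quad\text{and}\quad
\frac{d_n}{\gamma_n}\le\frac{\|z_n-y_n\|}{\gamma_n}
<\frac{\|B_3z_n-B_3y_n\|}{\sigma\theta}.
\end{equation}
By Step~2 and the first inequality, the points $z_n\in X$ and $y_n\in\dom A$
lie in a fixed closed ball, and $z_n-y_n\to0$. The intersection of this ball
with $\cconv(\dom A\cup X)$ is bounded, closed, and convex, hence weakly
compact. By \ref{h:ii}, the last term of \eqref{e:key} tends to $0$.

\smallskip
\emph{Step 4: conclusion.} By \eqref{e:incl},
\[
u_n:=\frac{z_n-q_n}{\gamma_n}-B_1z_n+B_1x_n\in(A+B)x_n
\quad\text{and}\quad
\|u_n\|\le(1+\kappa)\frac{d_n}{\gamma_n}+\frac{d_n}{\beta}\to0.
\]
If $z_{n_k}\weak\bar z$, then $\bar z\in X$, because $X$ is closed and convex,
and $x_{n_k}\weak\bar z$. The operator $A+B=(A+B_3)+(B_1+B_2)$ is maximally
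monotone by \ref{f:sum}, so $0\in(A+B)\bar z$ by \ref{f:closed}. Thus
$\bar z\in Z$, and \ref{f:opial} proves \ref{t:b}.
\end{proof}

\begin{remark}\label{r:theorem}\
\begin{enumerate}
\item Proving termination by contradiction goes back to
\cite[Theorem~3.4]{Tseng}, and the use of local boundedness at points outside
$\dom A$ is from \cite{BR}; see also \cite[Proposition~3.3]{ABGR}. The
estimate in Step~2 is that of \cite[Proposition~2.1]{BD} and \cite{BR}. Its
derivation follows the pattern of the hybrid proximal-extragradient method
\cite{SS,Svaiter}.
\item The proof also gives $\operatorname{dist}(0,(A+B)x_n)\to0$ along the
whole sequence of accepted points. For vanishing step-sizes, the argument in
\cite{BR} gives this along a subsequence of rejected points.
\end{enumerate}
\end{remark}

\section{An Example Concerning the Initial Point}\label{s:example}

Theorem~\ref{t:main}\ref{t:b} covers every sequence considered in
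\cite[Theorem~3.4]{BR}. When only condition \ref{h:1} holds and
$z_0\in\dom B_3\setminus\dom A$, part~\ref{t:a} does not assert that
$\gamma_0$ exists. Indeed, it may not exist. To see this, we use the operators
of \cite[Example~3.5]{ABGR} with a smaller set $X$.

On $\HH=\R^2$, define
\[
f(\xi,\eta)=
\begin{cases}
-\ln\xi,&\text{if }\xi>0\text{ and }\eta=0;\\
+\infty,&\text{otherwise},
\end{cases}
\qquad
g(\xi,\eta)=
\begin{cases}
-2\ln(\xi+2\eta),&\text{if }\xi+2\eta>0;\\
+\infty,&\text{otherwise}.
\end{cases}
\]
Take the subdifferentials $A=\partial f$ and $B_3=\partial g$, together with
$B_1\equiv(1,0)$, $B_2=0$, $\beta=1$, $L=2$, and $X=\{(3,0)\}$. Since $g$ is
smooth on an open set containing $\dom A$, the operator $A+B_3=\partial(f+g)$
is maximally monotone. Moreover, $(3,0)\in\zer(A+B)$. We thus have an instance
of Problem~\ref{p:main} which satisfies \ref{h:1}, and $\rho\le1/2$.

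At $z_0=(-1,1)\in\dom B_3$ we have $B_3z_0=(-2,-4)$, and the trial point in
\eqref{e:test} is $x=J_{\gamma A}(\gamma-1,1+4\gamma)=(\gamma,0)$. For every
$\gamma\in\left]0,1/2\right]$,
\[
\gamma\|B_3z_0-B_3x\|=2\sqrt5\,(1-\gamma)\ge\sqrt5
>\sqrt{(1+\gamma)^2+1}=\|z_0-x\|.
\]
Hence every step-size is rejected at $z_0$, and no sequence is generated.
Choosing $z_0\in\dom A\cup X$, as in \cite[Theorem~2.3]{BD}, always avoids
this.

\section{Conclusions}

The convergence theorem of \cite{BR} follows, under each of its alternative
hypotheses, from the implication \eqref{e:cp}, a Fej\'er estimate, and five
textbook facts. The two instances \eqref{e:x} and \eqref{e:v} of that
implication replace the asymptotic study of the resolvent. They also reduce
hypotheses \ref{h:i} and \ref{h:ii} to the single property
$\|z_n-x_n\|/\gamma_n\to0$, after which one passage to the limit finishes the
proof.

\end{document}
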